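\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathop{\boxtimes}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Min-Sum Decoding Thresholds of Protograph LDPC Codes on Noisy Channels Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far bounds on the asymptotic performance of low-density parity-check (LDPC) codes under min-sum (MS) decoding can be tightened. We consider protograph ensembles, a subfamily of the multi-edge type ensembles, and decoding without message saturation. Fix $\varepsilon>0$ and a memoryless binary-input output-symmetric channel of positive capacity whose log-likelihood ratio has a finite fourth moment. From any Turing machine we construct a connected, unpunctured protograph of positive design rate whose MS bit error probability tends to zero if the machine halts, and has lower limit at least $1/2-\varepsilon$ if it does not. Sum-product decoding succeeds in both cases. One protograph serves a whole range of noise levels, so no algorithm approximates the MS thresholds of protographs on the Gaussian channel to within any fixed number of decibels. We also construct a single protograph whose MS thresholds on the binary symmetric channel and on the Gaussian channel are uncomputable real numbers. The protographs have low rate, large degrees, and some nodes of degrees one and two.
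\end{abstract}

\section{Introduction}

The performance of long low-density parity-check (LDPC) codes~\cite{Ga} under sum-product (SP) or min-sum (MS) decoding~\cite{Wi} is predicted by density evolution (DE)~\cite{RU}. On a memoryless binary-input output-symmetric (MBIOS) channel, DE gives the exact asymptotic bit error probability after each fixed number of iterations. However, its state is a list of probability distributions, and a numerical run covers only finitely many iterations. To certify that the error probability does or does not tend to zero, one looks for bounds that can be iterated by hand.

For SP decoding, a scalar upper bound in terms of the Bhattacharyya parameter was given in~\cite{LTZC}. Hsu and Anastasopoulos~\cite{HA} proved that it is valid for MS decoding as well, by a union bound over a subcode of the tree code. They complemented it with a lower bound that has the form of DE on the binary erasure channel (BEC), and pointed out that their results extend to multi-edge type ensembles. Bhattad, Rathi and Urbanke~\cite{BRU} showed that the linearization of the upper bound gives the correct MS stability condition, apart from the critical case. A similar recursion has recently been used for polar codes~\cite{CTS}. The two bounds of~\cite{HA} leave a range of noise levels undecided, and one may hope to shrink this range at will by tracking more parameters of the densities.

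In this paper we show that this is impossible for MS decoding of multi-edge type ensembles, already for protograph ensembles~\cite{Th} without puncturing. On any fixed MBIOS channel of positive capacity whose log-likelihood ratio (LLR) has a finite fourth moment, it is undecidable whether the MS bit error probability tends to zero or stays close to $1/2$ (Theorem~\ref{thm:halt}). Hence every computable lower bound on the Gaussian noise threshold, and every computable upper bound, is off by arbitrarily many decibels for some protograph (Corollary~\ref{cor:bounds}). Moreover, there is one protograph whose thresholds on the binary symmetric channel (BSC) and on the binary-input additive white Gaussian noise (BIAWGN) channel are uncomputable numbers (Theorem~\ref{thm:real}). The decoder is plain MS with the flooding schedule and without saturation. Our protographs have low rate, large degrees, and some nodes of degrees one and two, and we make no claim about the standard single-edge type $(\lambda,\rho)$ ensembles.

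Several ingredients are borrowed. Piecewise linear maps are known to simulate Turing machines~\cite{KCG}. Subtraction can be removed from such maps by adding a common offset; this device is used for value iteration in~\cite{BKNPS}, where it is credited to Allender et al. Purcell, Li and Cubitt~\cite{PLC} obtained an uncomputable phase transition in a quantum spin system by comparing a parameter with an increasing computable sequence, and we use the same idea with a sequence of Specker's type~\cite{Sp}. Uncomputability is also known for the capacity of channels with memory~\cite{EP}. We know of no published result of this kind for the DE of a fixed ensemble on a memoryless channel.

The work here lies in three features of decoding. Messages travel both ways along each edge, all inputs are random, and the simulated computation is exponentially small compared with the messages that carry it, so that by itself it has no effect on their signs. We handle the first two with delays and averaging. For the third we use a loop in which messages with random signs grow more slowly than the computation, while messages with equal signs grow faster.

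Section~\ref{sec:pre} fixes the model and collects some inequalities. Section~\ref{sec:comp} shows how MS messages simulate a machine, and Section~\ref{sec:perf} makes the error probability depend on the outcome. The two theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes the paper.

\section{Preliminaries}
\label{sec:pre}

Let $M$ be the LLR of an MBIOS channel given the input $0$, and let $P_0=\Pr(M<0)+\frac12\Pr(M=0)$ be the uncoded bit error probability. We assume $0<\E M^4<\infty$. The symmetry condition $\Pr(-M\in\mathcal A)=\E[e^{-M};M\in\mathcal A]$ then gives $\E M>0$ and $\Pr(M<0)>0$. MS decisions are invariant under scaling, so we feed the MS decoder with $L=M/\E M$, which has mean one. We write $\|X\|=(\E X^4)^{1/4}$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. For a vector, $|x|$ is the maximum norm.

\begin{definition}
For $\kappa\ge1$, let $\W(\kappa)$ be the set of channels with $\|L\|\le\kappa$. For $0<\alpha_0<s_0<1$, let $\W(\kappa,\alpha_0,s_0)$ consist of the channels in $\W(\kappa)$ with
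\[
1-2P_0\le\alpha_0,\qquad \Pr(|L|\ge1/\kappa)\ge s_0 .
\]
\end{definition}

Since $1-2P_0<\Pr(L\ne0)$, every channel under consideration lies in such a class with rational parameters. On the BSC with crossover probability $p$ we have $|L|=1/(1-2p)$. On the BIAWGN channel with noise deviation $\sigma$, $L$ is normal with mean $1$ and variance $\sigma^2$. Thus any compact ranges of $p\in(0,1/2)$ and $\sigma\in(0,\infty)$ fit in one class $\W(\kappa,\alpha_0,s_0)$, with all the less noisy channels of the two families in $\W(\kappa)$.

A protograph $\G$ is a finite bipartite multigraph of variable and check nodes, with check degrees at least two. Its ensemble consists of its random lifts, and all variable nodes are transmitted. The design rate is positive if there are more variable nodes than check nodes. For a fixed number of iterations, the average bit error probability converges, as the lift grows, to that on the tree covering $\G$~\cite{RU,Th,MCT}. We therefore run the decoder on this tree, assume the all-zero codeword, and place an independent copy of $L$ at each variable node. Messages that enter a node on different edges are then independent of each other and of the node's LLR.

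At iteration $0$ each variable node sends its LLR. At iteration $l\ge1$, each check node first sends on each edge the value
\[
\bx_i x_i=\Big(\prod_i\sgn x_i\Big)\min_i|x_i| ,
\]
where the $x_i$ are the messages of iteration $l-1$ on its other edges. Each variable node then forms its \emph{total}, the sum of its LLR and its incoming messages. It sends on each edge the total minus the message received there. It decides by the sign of the total, tossing a coin at zero.

Let $P_l^{MS}$ be the error probability averaged over the variable nodes of $\G$, and define $P_l^{SP}$ likewise. A decoder \emph{succeeds} if its error probability tends to zero as $l\to\infty$. The MS \emph{threshold} $\sigma^*$ is the supremum of the $\sigma$ such that MS decoding succeeds at all noise deviations in $(0,\sigma]$. The BSC threshold $p^*$ is defined in the same way.

\begin{lemma}\label{lem:det}
For real $x_i$ and for $y_i\ge0$,
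\[
\bx_i x_i\ge\min_i x_i,\qquad \Big|\bx_i x_i-\min_i y_i\Big|\le\max_i|x_i-y_i| .
\]
\end{lemma}
\begin{proof}
The first claim is an equality if all $x_i\ge0$. Otherwise $\bx_i x_i\ge-\min_i|x_i|\ge\min_i x_i$. The second claim follows from $\min_i x_i\le\bx_i x_i\le\min_i|x_i|$.
\end{proof}

For a random variable $X$ and $x\ge0$, put
\[
D_X(x)=\Pr(X>x)-\Pr(X<-x),\qquad \alpha(X)=\sup_{x\ge0}|D_X(x)| .
\]
Thus $\alpha(X)$ is the Kolmogorov distance between $X$ and $-X$, and $\Pr(X\le0)\ge(1-\alpha(X))/2$. Call $X$ \emph{skewed} if $D_X\ge0$, that is, if $X$ stochastically dominates $-X$. In that case $\alpha(X)\le1-\Pr(X<0)$. By symmetry of the channel, $L$ is skewed and $\alpha(L)=1-2P_0$.

\begin{lemma}\label{lem:rand}
Let $X_1,\dots,X_n$ be independent.
\begin{itemize}
\item[(a)] $\alpha(\bx_i X_i)\le\prod_i\alpha(X_i)$ and $\alpha(\sum_iX_i)\le\sum_i\alpha(X_i)$.
\item[(b)] If the $X_i$ are skewed, so are $\bx_iX_i$ and $\sum_iX_i$. Hence all MS messages and totals are skewed.
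\item[(c)] If the $X_i$ have mean zero, then $\|\sum_iX_i\|\le2\sqrt n\max_i\|X_i\|$.
\item[(d)] If the $X_i$ are skewed, then $\|(\sum_iX_i)^-\|\le2\sqrt n\max_i\|X_i^-\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $D_X(x)=\E[\sgn X;|X|>x]$, the function $D$ of $\bx_iX_i$ is the product of the $D_{X_i}$. The Kolmogorov distance is subadditive under independent sums, and stochastic order is preserved by them. This proves (a) and (b). Expanding the fourth power gives $\E(\sum_iX_i)^4\le3n^2\max_i\E X_i^4$ for centered variables, which proves (c).

For (d), let the $\tilde X_i$ be independent symmetric variables with $\tilde X_i^-$ distributed as $X_i^-$. They exist because $\Pr(X_i<0)\le1/2$, and $X_i$ dominates $\tilde X_i$ because $X_i$ is skewed. Therefore
\[
\E\Big[\Big(\big(\textstyle\sum_iX_i\big)^-\Big)^4\Big]\le\frac12\E\Big(\sum_i\tilde X_i\Big)^4\le3n^2\max_i\E(X_i^-)^4 . \qedhere
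\]
\end{proof}

Part (b) shows that $P_l^{MS}\le1/2$ always. For independent copies $L,L'$, put $\theta=\E[L\boxtimes L']=\int_0^\infty D_L(x)^2dx$. Since $\int_0^\infty D_L=\E L=1$, this formula and Lemma~\ref{lem:det} give
\begin{equation}\label{eq:theta}
\max\big(0,\E\min(L,L')\big)\le\theta\le1-2P_0 .
\end{equation}

We also need the Kolmogorov--Rogozin inequality~\cite[Ch.~2]{Pe}. Let $Q(X;\ell)=\sup_x\Pr(x\le X\le x+\ell)$. There is an absolute constant $C_{KR}$ such that, for independent $X_i$ and $0<\lambda\le\ell$,
\begin{equation}\label{eq:KR}
Q\Big(\sum_iX_i;\ell\Big)\le C_{KR}\,\frac{\ell}{\lambda}\Big(\sum_i\big(1-Q(X_i;\lambda)\big)\Big)^{-1/2}.
\end{equation}

\section{Computation by Min-Sum Messages}
\label{sec:comp}

Call a function on $\mathbb R^n$ \emph{piecewise linear} if it is built from the coordinates by sums, rational multiples, minima and maxima. A \emph{program} consists of a map $F=(F_1,\dots,F_n)$ and an output function $f$, all piecewise linear, and rational vectors $\bar x$ and $\tilde x\ge0$. We will build a protograph whose messages approximately iterate $F$, starting from $\bar x+\theta\tilde x$ at odd iterations and from $\bar x$ at even iterations.

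Every piecewise linear function is a difference of two minima of rational linear forms. Indeed, a sum of such minima is again one, and
\[
\min(\Phi-\Phi',\Psi-\Psi')=\min(\Phi+\Psi',\Psi+\Phi')-(\Phi'+\Psi') .
\]
Passing to a common subtrahend, we can write
\[
F_i=\Phi_i-\Phi_0\quad(1\le i\le n),\qquad f=\Phi_B-\Phi_A,\qquad \Phi_A=\Phi_0 .
\]
Here $\Phi_i=\min_{j\le J}\phi_{ij}$ for $i\in I=\{0,1,\dots,n,A,B\}$, with rational linear forms $\phi_{ij}$. Repeating forms if necessary, we take the same $J\ge2$ for all $i$. We extend $\bar x$ and $\tilde x$ to $I$ by zeros, except that $\bar x_B=-1$.

For $y=(y_0,\dots,y_n)$ let $\pi y=(y_1-y_0,\dots,y_n-y_0)$, and define
\[
\Lambda_{ij}(y)=\phi_{ij}(\pi y)+\frac{K^2}{n+1}\sum_{m=0}^ny_m=\sum_{m=0}^nw_{ijm}y_m .
\]
We choose the integer $K\ge10\max_i(|\bar x_i|+\tilde x_i)$ so large that all $w_{ijm}>0$. Note that $\sum_mw_{ijm}=K^2$. If $y'_i=\min_j\Lambda_{ij}(y)$ for $i\in I$, then
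\begin{equation}\label{eq:offset}
\pi y'=F(\pi y),\qquad y'_B-y'_A=f(\pi y).
\end{equation}

To \emph{link} two variable nodes is to join them through a new check node of degree two. A link passes each message on with a delay of one iteration. A \emph{leaf} of $v$ is a variable node of degree one linked to $v$. An \emph{accumulator} of $v$ is a new check node with one edge to $v$ and two parallel edges to a new variable node.

\begin{definition}
Let $\beta$ be a positive integer divisible by the denominators of all $w_{ijm}$, $\bar x_i$ and $\tilde x_i$. The \emph{processor} has a check node $c_i$ for each $i\in I$, and a variable node $h_{ij}$, called a \emph{hub}, for each $i\in I$ and $j\le J$. The hub $h_{ij}$ has
\begin{itemize}
\item[(i)] $\beta^2w_{ijm}$ parallel edges to $c_m$, for each $m=0,\dots,n$;
\item[(ii)] a link to a new variable node, its \emph{relay}, which has one edge to $c_i$;
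\item[(iii)] $\beta^3(K+\bar x_i)$ leaves, $\beta^3\tilde x_i$ accumulators, and a link to a new variable node that has $\beta^4(K^2+\bar x_i)$ leaves.
\end{itemize}
The checks $c_A$ and $c_B$ are the \emph{ports}. When a processor is part of a larger protograph, only its ports may have further edges.
\end{definition}

The parts in (iii), which we call \emph{pendant}, set the initial values. After that the messages grow at every iteration. The messages that reach $c_m$ through relays are one iteration older than those that come directly from hubs, so they are smaller and attain the minimum. This makes the flow of information one-way.

Let $\hat A^{(l)}$ be the result of applying $\boxtimes$ to the $J$ relay messages that enter $c_A$ at iteration $l-1$, and define $\hat B^{(l)}$ likewise. A message sent out of the processor by $c_A$ at iteration $l$ is $\hat A^{(l)}$ combined by $\boxtimes$ with the other outside inputs of $c_A$. We use the scales and the tolerance
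\[
b_l=K^{l-2}\beta^l,\qquad r_l=(\beta/2)^l,\qquad \epsilon_0=10^{-3}.
\]
In this section $C$ denotes a constant, possibly different at each occurrence, that depends only on the program and on $\kappa$.

\begin{lemma}\label{lem:proc}
For all large $\beta$, the following holds for every channel in $\W(\kappa)$ and every protograph containing the processor. There are vectors $x^{(l)}$ and numbers $A_l,B_l$, for $l\ge1$, with these properties.
\begin{itemize}
\item[(a)] $|x^{(1)}-\bar x-\theta\tilde x|\le\epsilon_0$, $|x^{(2)}-\bar x|\le\epsilon_0$, and $|x^{(l+2)}-F(x^{(l)})|\le\epsilon_03^{-l}$.
\item[(b)] $A_l=B_l=0$ for $l\le2$, and $A_l,B_l\in[b_l/2,2b_l]$ for $l\ge3$. The numbers $\Delta_l=\beta^{-l}(B_l-A_l)$ satisfy $|\Delta_3+1|\le\epsilon_0$, $|\Delta_4+1|\le\epsilon_0$, and $|\Delta_{l+4}-f(x^{(l)})|\le\epsilon_03^{-l}$.
\item[(c)] Each of $\|\hat A^{(l)}-A_l\|$, $\|\hat B^{(l)}-B_l\|$ and $\|L\|$ is at most $\epsilon_0r_l$.
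\item[(d)] The MS error probability tends to zero at every variable node of the processor, and for every message from a relay to a port.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H_{ij}^{(l)}$ be the message of $h_{ij}$ toward its relay, with $H_{ij}^{(-1)}=0$. The relay sends $L+H_{ij}^{(l-1)}$ to $c_i$ at iteration $l$. Since $J\ge2$, every message $Y$ that leaves $c_i$ at iteration $l\ge1$, on any edge, satisfies
\begin{equation}\label{eq:iso}
|Y|\le|L|+|H_{ij}^{(l-2)}|\quad\text{for some $j$ determined by the edge.}
\end{equation}
This bound is all that we use about the graph outside the processor. Define
\[
y_{ij}^{(l)}=\beta^{-l-2}\,\E H_{ij}^{(l)},\qquad y_i^{(l)}=\min_jy_{ij}^{(l)},\qquad x^{(l)}=\pi y^{(l)},
\]
\[
a_l=K^l\beta^{l+2},\qquad \delta_l=\beta^{-(l+4)/8},\qquad \nu_l=\delta_la_l .
\]
For large $\beta$, the sequence $\nu_l$ is increasing and $\nu_{-1}\ge1$. We prove by induction on $l\ge1$ that
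\begin{equation}\label{eq:ind}
\|H_{ij}^{(l)}-\E H_{ij}^{(l)}\|\le\nu_l,\qquad a_l/2\le\E H_{ij}^{(l)}\le2a_l .
\end{equation}

\emph{The first two iterations.} An accumulator sends $L\boxtimes L'$ to its hub at iteration $1$. At iteration $l$ it sends a message bounded by a sum of $l$ copies of $|L|$. At iterations $1$ and $2$, each message on an edge of type (i) has norm at most $2\kappa$, by~\eqref{eq:iso}. The last part in (iii) delivers one LLR at iteration $1$, and $1+\beta^4(K^2+\bar x_i)$ LLRs from then on. Hence
\begin{equation}\label{eq:init}
|y_{ij}^{(1)}-K-\bar x_i-\theta\tilde x_i|\le C/\beta,\qquad |y_{ij}^{(2)}-K^2-\bar x_i|\le C/\beta .
\end{equation}
By Lemma~\ref{lem:rand}(c), the centered norms are at most $C\beta^2\le\nu_1$ and $C\beta^3\le\nu_2$. Also $K^{-l}y_{ij}^{(l)}\in[0.85,1.15]$ for $l=1,2$. So~\eqref{eq:ind} holds for these $l$. At any iteration $l$, the hub's LLR and its pendant messages have norms that sum to at most $C\beta^4l$.

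\emph{Backward messages.} Suppose that $l\ge2$ and that~\eqref{eq:ind} holds up to $l$. A message $X$ sent by a hub on an edge of type (i) at iteration $l$ equals $H^{(l)}-Y+L+Y'$. Here $Y$ is the message received on that edge, $L$ is the LLR of the relay, and $Y'$ is the message that the relay received from its check $c_i$ at iteration $l-1$. By~\eqref{eq:iso},
\[
X\ge a_l/2-2a_{l-2}-2a_{l-3}-\xi\ge a_l/3-\xi,\qquad\|\xi\|\le C\nu_l .
\]
Markov's inequality gives
\begin{equation}\label{eq:back}
\Pr(X<a_l/4)\le C\delta_l^4 .
\end{equation}

\emph{The inductive step.} Let $l\ge3$, and let $Y$ be a message from $c_m$ to a hub at iteration $l$, where $0\le m\le n$. Let $\hat S$ be the $\boxtimes$-product of the relay inputs of $c_m$, and put $y=\beta^ly_m^{(l-2)}\in[a_{l-2}/2,2a_{l-2}]$. Lemma~\ref{lem:det} and~\eqref{eq:ind} give
\begin{equation}\label{eq:Shat}
\|\hat S-y\|\le C\nu_{l-2}.
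\end{equation}
The check $c_m$ has at most $C\beta^2$ other inputs. By~\eqref{eq:back}, they are all at least $a_{l-1}/4\ge y$, except on an event of probability at most $C\beta^2\delta_{l-1}^4$. Outside that event, $Y$ is $\hat S$ clipped to an interval containing $y$, so $|Y-y|\le|\hat S-y|$. On that event, $|Y-y|\le|\hat S-y|+4a_{l-2}$. Thus
\[
\|Y-y\|\le C\nu_{l-2}+Ca_{l-2}\beta^{1/2}\delta_{l-1}\le Ca_{l-2}\beta^{-(l-1)/8}.
\]
A hub adds $K^2\beta^2$ independent messages of this kind. By Lemma~\ref{lem:rand}(c),
\[
\|H_{ij}^{(l)}-\E H_{ij}^{(l)}\|\le C\beta a_{l-2}\beta^{-(l-1)/8}+C\beta^4l\le C(\beta^{-3/8}+\beta^{-1/8})\nu_l\le\nu_l .
\]
Taking expectations instead, we obtain
\begin{equation}\label{eq:mean}
|y_{ij}^{(l)}-\Lambda_{ij}(y^{(l-2)})|\le CK^l\beta^{-(l-1)/8}+Cl\beta^{2-l}\le CK^l\beta^{-(l-1)/8}.
\end{equation}
Now $K^{-l}\Lambda_{ij}(y^{(l-2)})$ is a convex combination of the numbers $K^{-(l-2)}y_m^{(l-2)}$, and $C\sum_{l\ge3}\beta^{-(l-1)/8}\le1/4$ for large $\beta$. Hence $K^{-l}y_{ij}^{(l)}$ stays in $[0.6,1.4]$, which completes the induction.

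\emph{Parts (a)--(c).} For $l\ge3$ put $A_l=\beta^ly_A^{(l-2)}$ and $B_l=\beta^ly_B^{(l-2)}$. Parts (a) and (b) follow from~\eqref{eq:offset}, \eqref{eq:ind}, \eqref{eq:init} and~\eqref{eq:mean}, because $CK^{l+2}\beta^{-(l+1)/8}\le\epsilon_03^{-l}$ for all $l\ge1$ when $\beta$ is large. The bound~\eqref{eq:Shat} also holds at the ports, and $\nu_{l-2}\le\beta^{-1/4}r_l$ when $\beta\ge(2K)^8$. For $l\le2$, the norms of $\hat A^{(l)}$ and $\hat B^{(l)}$ are at most $2\kappa$. This proves (c).

\emph{Part (d).} Since $\beta^4l\le C\nu_l$ for $l\ge3$, the bound~\eqref{eq:back} holds for the total of a hub and for all its outgoing messages when $l\ge3$. A relay's message to $c_i$ is $L+H^{(l-1)}$, and its total has one more term, which is bounded by~\eqref{eq:iso}. Both are positive with probability tending to one. The total of a pendant node outside the accumulators is a hub message, at most two iterations old, plus a bounded number of LLRs.

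Finally, the outgoing message of an accumulator's variable node has the law of $U_l$ in the chain
\[
U_0=L_0,\qquad U_l=L_l+(U_{l-1}\boxtimes X_{l-1}),
\]
where all $L_l$ and $X_l$ are independent and $X_l$ has the law of the hub's message. Almost surely $|U_l|\le\sum_{t\le l}|L_t|=O(l)$. By the Borel--Cantelli lemma, almost surely $X_l\ge a_l/4$ for all large $l$. So eventually $U_l=L_l+U_{l-1}$, and $U_l\to\infty$. Both incoming messages of this node therefore tend to $+\infty$ in probability.
\end{proof}

We now choose the program. A \emph{counter machine} has finitely many states and finitely many counters, which start at zero. Each state carries one of two instructions: ``increment counter $j$ and go to $q'$'', or ``if counter $j$ is zero go to $q'$, else decrement it and go to $q''$''. Such machines can simulate any Turing machine~\cite{Mi}.

Our machines run forever, through states $q(0),q(1),\dots$, and have two distinguished states $q_H$ and $q_E$. Let $\mu_0=1$. Let $\mu_{t+1}=\mu_t/2$ if $q(t)=q_H$, and $\mu_{t+1}=1$ otherwise. The machine \emph{emits} $\mu_t$ at each step with $q(t)=q_E$. Let $\Omega_t$ be the sum emitted before step $t$. We consider only machines with $\Omega=\lim_t\Omega_t\le1$.

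The program of such a machine has coordinates $\mathsf u,\mathsf h,\mathsf w,\mathsf m$, a coordinate $\mathsf s_q$ for each state, and a coordinate $\mathsf n_j$ for each counter. The coordinate $\mathsf u$ serves as the unit. The rounding function
\[
\rd(x)=\min\big(\mathsf u,\max(0,3x-\mathsf u)\big)
\]
equals $0$ for $x\le\mathsf u/3$ and $\mathsf u$ for $x\ge2\mathsf u/3$, when $\mathsf u>0$. An increment instruction in state $q$ has one branch, with \emph{signal} $\rd(\mathsf s_q)$. A test instruction has a zero branch with signal $\min(\rd(\mathsf s_q),\mathsf u-\rd(\mathsf n_j))$, and a decrement branch with signal $\min(\rd(\mathsf s_q),\rd(\mathsf n_j))$.

The map $F$ replaces $\mathsf s_q$ by the sum of the signals of the branches leading to $q$. It adds to $\mathsf n_j$ the signals of the branches that increment counter $j$, and subtracts those that decrement it. On the other coordinates it acts by
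\[
\mathsf u\mapsto\mathsf u,\qquad
\mathsf h\mapsto\max\big(\mathsf h/2,\ \mathsf u-\rd(\mathsf s_{q_H})\big),\qquad
\mathsf w\mapsto\mathsf w+\big(\min(\mathsf h,\rd(\mathsf s_{q_E}))\big)^+,\qquad
\mathsf m\mapsto\mathsf m/4 .
\]
The output is $f=\mathsf w^+-\mathsf m$. The vector $\bar x$ has $\mathsf u=\mathsf h=\mathsf m=\mathsf s_{q(0)}=1$, $\mathsf w=-1/2$, and zeros elsewhere. We take $\tilde x=\chi e_{\mathsf w}$, where $\chi\in\{0,1\}$ and $e_{\mathsf w}$ is the unit vector of the coordinate $\mathsf w$.

\begin{lemma}\label{lem:mach}
Let $\vartheta$ be real, and suppose that $|x_0-\bar x-\vartheta e_{\mathsf w}|\le\epsilon_0$ and $|x_{t+1}-F(x_t)|\le\epsilon_08^{-t}$ for $t\ge0$. Then $\mathsf u_t$ and $\mathsf w_t$ have limits $\mathsf u_\infty\ge0.99$ and $\mathsf w_\infty$, and the following hold.
\begin{itemize}
\item[(a)] $|\mathsf w_\infty-(\Omega+\vartheta-1/2)|\le0.03$.
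\item[(b)] $|\mathsf u_\infty-\mathsf u_t|\le2^{-t}$ and $|(\mathsf w_\infty-\mathsf u_\infty\Omega)-(\mathsf w_t-\mathsf u_\infty\Omega_t)|\le2^{-t}$.
\item[(c)] $f(x_t)\ge-2\cdot4^{-t}$ for all $t$. If $\mathsf w_\infty>0$, then $f(x_t)\to\mathsf w_\infty$. If $\mathsf w_\infty\le0$, then $f(x_t)\le-4^{-t}/2$ for all $t$.
\end{itemize}
\end{lemma}
\begin{proof}
Summing the errors gives $|\mathsf u_t-\mathsf u_\infty|\le2\epsilon_08^{-t}$ and $|\mathsf u_\infty-1|\le3\epsilon_0$. We claim that at step $t$ each state or counter coordinate is within $5\epsilon_0$ of $\mathsf u_\infty$ times its ideal value, which is the indicator of $q(t)=q$ or the content of the counter.

This is true at $t=0$. If it is true up to $t$, then all roundings at step $t$ are exact, so the branch taken by the machine has signal $\mathsf u_t$ and all others have signal $0$. The state coordinates at step $t+1$ then have error at most $3\epsilon_0$. The error of a counter starts at most at $\epsilon_0$ and grows by at most $3\epsilon_08^{-t}$ at step $t$. This proves the claim.

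Next let $e_t=|\mathsf h_t-\mathsf u_\infty\mu_t|$. Then $e_0\le4\epsilon_0$ and $e_{t+1}\le e_t/2+3\epsilon_08^{-t}$, so $e_t\le12\epsilon_02^{-t}$. Since $0<\mu_t\le1$, it follows that
\[
|\mathsf w_{t+1}-\mathsf w_t-\mathsf u_\infty(\Omega_{t+1}-\Omega_t)|\le13\epsilon_02^{-t}.
\]
Summation gives (b). It also gives (a), with error at most $(1+26+3)\epsilon_0$.

Finally, $|4^t\mathsf m_t-1|\le9\epsilon_0$. The map $F$ never decreases $\mathsf w$, so $\mathsf w_t\le\mathsf w_\infty+2\epsilon_08^{-t}$. These two facts give (c).
\end{proof}

By Lemma~\ref{lem:proc}(a), Lemma~\ref{lem:mach} applies to $x_t=x^{(2t+1)}$ with $\vartheta=\chi\theta$, and to $x_t=x^{(2t+2)}$ with $\vartheta=0$. Call the two limits of $\mathsf w$ obtained in this way $\omega_1$ and $\omega_2$, and let $\omega=\max(\omega_1,\omega_2)$. Then
\begin{equation}\label{eq:omega}
|\omega_1-(\Omega+\chi\theta-1/2)|\le0.03,\qquad|\omega_2-(\Omega-1/2)|\le0.03 .
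\end{equation}

\begin{corollary}\label{cor:port}
We have $B_l-A_l\ge-130r_l$ for all $l\ge1$. If $\omega>0$, then $\limsup_l(B_l-A_l)/r_l=\infty$. If $\omega\le0$, then $B_l-A_l\le-r_l$ for all $l\ge3$.
\end{corollary}
\begin{proof}
We have $(B_l-A_l)/r_l=2^l\Delta_l$. For $l\le4$ use Lemma~\ref{lem:proc}(b). For $l=2t+5$ or $l=2t+6$, that lemma gives $|\Delta_l-f(x_t)|\le\epsilon_04^{-t}$ for the corresponding sequence, and $2^l4^{-t}$ equals $32$ or $64$. Now apply Lemma~\ref{lem:mach}(c).
\end{proof}

\section{Decoding Performance Analysis}
\label{sec:perf}

We next build a protograph on which the sign of $\omega$ decides the success of MS decoding. Fix a counter machine, $\chi\in\{0,1\}$, and rationals $\kappa\ge1$, $0<\alpha_0<s_0<1$ and $0<\varepsilon<1/2$.

\begin{definition}\label{def:G}
Let $d=4K\beta$, and let $k,N,\tau$ be positive integers. The protograph $\G$ consists of the following parts.
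\begin{itemize}
\item[(i)] A path of variable nodes $v_0,\dots,v_{2\tau}$ in which consecutive nodes are linked. The node $v_{2\tau}$ has $\tau^2$ leaves. We write $g=v_\tau$.
\item[(ii)] A variable node $z$ and two checks $c'$ and $c''$, each joined to $z$ by $d+1$ parallel edges. We call these $2d+2$ edges \emph{inner}. The check $c''$ also has one edge to $v_0$.
\item[(iii)] A \emph{main} processor, whose port $c_B$ has one edge to $z$, and whose port $c_A$ has one edge to $z$ and one to $g$.
\item[(iv)] A \emph{bias} processor, whose port $c_A$ has one edge to $v_0$.
\item[(v)] $N$ \emph{noise} processors, each with its port $c_A$ joined to $g$ by $k+1$ parallel edges.
\end{itemize}
\end{definition}

The noise processors keep the messages of $g$ large and of nearly random sign. The main processor therefore sends about $B_l+A_l$ or $B_l-A_l$ to $z$, with nearly equal probabilities. While $B_l<A_l$, the inner messages have random signs and grow too slowly to matter. Once $B_l-A_l$ is large enough, they become positive, grow faster than $b_l$, and overwhelm $g$ through the path. The bias processor shields $z$ from the messages of $g$ that travel back along the path.

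Lemma~\ref{lem:proc} applies to each processor separately, each with its own numbers $A_l,B_l$. Unless stated otherwise, $A_l$, $B_l$ and $\omega$ refer to the main one. Constants may now also depend on $\alpha_0,s_0,\varepsilon$, but never on $\beta,k,N,\tau,l$ or the channel. We choose the parameters in the following order.
\begin{enumerate}
\item We take $\beta$ large.
\item We take $k$ large, and set $N=\lceil(\alpha_0s_0)^{-k/2}\rceil$.
\item We take $\tau\ge2$ so large that $(\beta/2)^\tau\ge4N'$, where $N'=N(k+1)+1$, and that the leaves of $v_{2\tau}$ form at least a fraction $1-\varepsilon$ of the variable nodes of $\G$.
\end{enumerate}
Each requirement on $\beta$ and $k$ is an explicit inequality whose constants can be computed from the data. Thus $\G$ can be computed from the data.

The graph $\G$ is connected. A processor has $(J-1)(n+3)$ more variable nodes than check nodes, part (i) has one more, and part (ii) has one fewer. Hence the design rate is positive.

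We write $Z^{(l)}$ for a message sent by $z$ on an inner edge. For $l\ge1$,
\[
Z^{(l)}=V^{(l)}+U^{(l)},\qquad V^{(l)}=L+\hat B^{(l)}+\big(\hat A^{(l)}\boxtimes G^{(l-1)}\big).
\]
Here $G^{(l-1)}$ is the message from $g$ to the main port $c_A$, and $U^{(l)}$ is the sum of the messages arriving on the other $2d+1$ inner edges. Put $\xi_l=|L|+|\hat A^{(l)}-A_l|+|\hat B^{(l)}-B_l|$. Then
\begin{equation}\label{eq:V}
V^{(l)}\ge B_l-A_l-\xi_l,\qquad\|\xi_l\|\le3\epsilon_0r_l .
\end{equation}

\begin{lemma}\label{lem:neg}
Let the channel be in $\W(\kappa)$, and let $C_1=132+\kappa$. Then $\|(Z^{(l)})^-\|\le C_1r_l$ for all $l\ge0$. For $l\ge1$, any sum $U$ of messages arriving at $z$ on distinct inner edges at iteration $l$ satisfies $\|U^-\|\le r_l$.
\end{lemma}
\begin{proof}
Let $R^{(l)}$ be the message from $v_0$ to $c''$. For $l\ge1$ it is the sum of the following terms: the message of the bias port; at most $l^2+l+1$ LLRs of nodes in part (i); and, if $l>\tau$, the $N'$ port messages received by $g$ at iteration $l-\tau$.

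By Lemma~\ref{lem:proc}, each of the latter has magnitude at most $2b_{l-\tau}$ plus a term of norm at most $r_{l-\tau}$. For $l>\tau$, the choice of $\tau$ gives $2N'b_{l-\tau}\le b_l/2$ and $N'r_{l-\tau}\le r_l$. The number $A_l$ of the bias processor is nonnegative, and is at least $b_l/2$ for $l\ge3$. Therefore $\|(R^{(l)})^-\|\le Cr_l$ for all $l\ge0$.

We now use induction on $l$. The first claim holds for $l=0$. If it holds for $l-1$, then by Lemma~\ref{lem:det} each message $Y$ arriving on an inner edge at iteration $l$ satisfies
\[
\|Y^-\|\le(d^{1/4}C_1+C)\,r_{l-1}.
\]
These messages are independent and skewed. Lemma~\ref{lem:rand}(d) gives
\[
\|U^-\|\le Cd^{3/4}r_{l-1}\le C\beta^{-1/4}r_l\le r_l .
\]
By~\eqref{eq:V} and Corollary~\ref{cor:port}, $\|(V^{(l)})^-\|\le131r_l$. Adding the two bounds completes the induction.
\end{proof}

\begin{lemma}\label{lem:succ}
If the channel is in $\W(\kappa)$ and $\omega>0$, then MS decoding succeeds on $\G$.
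\end{lemma}
\begin{proof}
Say that $\zeta$ is a \emph{level} at iteration $l$ if $\|(\zeta-Z^{(l)})^+\|\le2C_1r_l$ on all inner edges. By~\eqref{eq:V} and Lemma~\ref{lem:neg}, $B_l-A_l$ is a level at iteration $l$.

Suppose that $\zeta$ is a level at iteration $l-1$, and that $\zeta\ge2s$, where $s=2C_1d^{1/4}r_{l-1}$. For a message $Y$ from $c'$ at iteration $l$, Lemma~\ref{lem:det} shows that $W=(\zeta-Y)^+$ has $\|W\|\le s$. Each $Z^{(l)}$ contains $d$ independent messages from $c'$. Their sum is at least
\[
d(\zeta-s)-\sum_{i=1}^d(W_i-\E W_i).
\]
By Lemma~\ref{lem:rand}(c), the last sum has norm at most $4\sqrt d\,s\le C\beta^{-1/4}r_l\le r_l$. The rest of $Z^{(l)}$ has a negative part of norm at most $132r_l$, as in Lemma~\ref{lem:neg}. Hence $d\zeta/2$ is a level at iteration $l$.

Since $d/2\ge\beta/2$, the condition $\zeta\ge2s$ persists from one iteration to the next. By Corollary~\ref{cor:port}, it is met at some iteration. So for all large $l$ we have levels $\zeta_l$ equal to a positive constant times $(2K\beta)^l$. In particular $b_l/\zeta_l\to0$ and $r_l/\zeta_l\to0$.

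It follows that, with probability tending to one, $Z^{(l)}\ge\zeta_l/2$, and the next message from $c''$ to $v_0$ is at least $\zeta_l/2$. The total of $z$ is $Z^{(l)}$ plus a message whose negative part has norm at most $r_l$. For large $l$, the total of a node in part (i) is a message from $c''$ of bounded age, plus a bounded number of LLRs and port messages, each of norm $O(b_l)$. All these totals are positive with probability tending to one. Lemma~\ref{lem:proc}(d) covers the remaining nodes.
\end{proof}

\begin{lemma}\label{lem:fail}
If the channel is in $\W(\kappa,\alpha_0,s_0)$ and $\omega\le0$, then $\liminf_lP_l^{MS}\ge1/2-\varepsilon$.
\end{lemma}
\begin{proof}
Put $\eta=(s_0-\alpha_0)/2$, so that $\Pr(L<0)\ge\eta$. Put $\eta_1=\eta^5/16$ and $\gamma=\min(\alpha_0,1-s_0,\varepsilon/2,1/4)$. We prove two statements together by induction on $l$.
\begin{itemize}
\item[(I)] For $l\ge0$, $\Pr(Z^{(l)}<0)\ge\eta_1$ on every inner edge.
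\item[(II)] For $l\ge1$, every message $G$ sent by $g$ at iteration $l$ satisfies $\alpha(G)\le\gamma$ and $\Pr(|G|\le4b_{l+1})\le\gamma$.
\end{itemize}
Note that (II) implies
\begin{equation}\label{eq:Gneg}
\Pr(G<-4b_{l+1})\ge1/2-\gamma\ge1/4 .
\end{equation}
Statement (I) holds for $l=0$. Let $l\ge1$, and assume both statements at all earlier iterations.

\emph{Proof of (I).} We have $\alpha(Z^{(l-1)})\le1-\eta_1$. By Lemma~\ref{lem:rand}(a),
\[
\alpha(U^{(l)})\le(2d+1)(1-\eta_1)^d\le1/2
\]
for large $\beta$, so $\Pr(U^{(l)}\le0)\ge1/4$. Since $U^{(l)}$ and $V^{(l)}$ are independent, it suffices to show that $\Pr(V^{(l)}<0)\ge\eta^5/4$.

If $l\le2$, each relay input of a port is a sum of $l$ LLRs, so it is negative with probability at least $\eta^2$. Each of the two port messages in $V^{(l)}$ then has $\alpha\le1-\eta^2$, and is nonpositive with probability at least $\eta^2/2$. Together with $\Pr(L<0)\ge\eta$, this gives the bound.

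If $l\ge3$, the events $G^{(l-1)}<-4b_l$ and $\xi_l<r_l$ are independent, with probabilities at least $1/4$ and $1/2$. Suppose that both occur. Since $r_l\le b_l/8$, we have $0<\hat A^{(l)}<4b_l$, so $\hat A^{(l)}\boxtimes G^{(l-1)}=-\hat A^{(l)}$. Corollary~\ref{cor:port} then gives $V^{(l)}\le B_l-A_l+\xi_l<0$. Hence $\Pr(V^{(l)}<0)\ge1/8\ge\eta^5/4$.

\emph{Proof of (II).} Write $G=\Sigma+\Xi$, where $\Sigma$ collects the messages from the noise ports. It has between $Nk$ and $N(k+1)$ independent terms.

The remainder $\Xi$ consists of at most $(l+1)^2$ LLRs, at most two port messages from iterations up to $l$, and at most one message $Y''$ sent by $c''$ at iteration $l-\tau$. The LLRs and port messages have total norm at most $Cb_l$. By (I), Lemma~\ref{lem:neg} and Markov's inequality, each of the $d+1$ inputs that form $Y''$ lies in $[-Cr_l,0)$ with probability at least $\eta_1/2$. Hence
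\[
\Pr(|Y''|>Cr_l)\le(1-\eta_1/2)^d\le\gamma/16
\]
for large $\beta$. Since $r_l\le Kb_l$, there is a constant $C_2$ such that
\begin{equation}\label{eq:Xi}
\Pr(|\Xi|>C_2b_l)\le\gamma/8 .
\end{equation}

A term of $\Sigma$ has the form $Y=\hat A^{(l)}\boxtimes G_1\boxtimes\dots\boxtimes G_k$. Here $\hat A^{(l)}$ belongs to a noise processor, and the $G_i$ are independent messages sent by copies of $g$ at iteration $l-1$. Put $\lambda=1/(4\kappa\beta^2)$, so that $\lambda b_l\le1/\kappa$ for $l\le2$. Then
\[
\alpha(G_i)\le\alpha_0,\qquad\Pr(|G_i|\ge\lambda b_l)\ge s_0 .
\]
For $l=1$ this is the assumption on the channel, and for $l\ge2$ it follows from (II) at iteration $l-1$.

We also have $\Pr(|\hat A^{(l)}|\ge\lambda b_l)\ge\eta_2$, where $\eta_2=(s_0/2)^{2J}$. For $l\le2$ this holds because $\hat A^{(l)}$ is formed from at most $2J$ LLRs, and $\Pr(L\ge1/\kappa)\ge s_0/2$. For $l\ge3$ it follows from Lemma~\ref{lem:proc}(b) and (c). Consequently
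\[
\alpha(Y)\le\alpha_0^k,\qquad\Pr(|Y|\ge\lambda b_l)\ge\eta_2s_0^k .
\]
For large $k$ we have $\alpha_0^k\le\eta_2s_0^k/2$. Then each of the events $Y\ge\lambda b_l$ and $Y\le-\lambda b_l$ has probability at least $\eta_2s_0^k/4$, so $1-Q(Y;\lambda b_l)\ge\eta_2s_0^k/4$.

As $k\to\infty$, our choice of $N$ gives $N(k+1)\alpha_0^k\to0$ and $Nks_0^k\to\infty$. By Lemma~\ref{lem:rand}(a) and~\eqref{eq:KR}, we can therefore fix $k$, independently of $l$ and $\tau$, so that
\begin{equation}\label{eq:Sigma}
\alpha(\Sigma)\le\gamma/2,\qquad Q\big(\Sigma;(8K\beta+2C_2)b_l\big)\le\gamma/8 .
\end{equation}
Since $b_{l+1}=K\beta b_l$, the bounds~\eqref{eq:Xi} and~\eqref{eq:Sigma} give $\Pr(|G|\le4b_{l+1})\le\gamma/4$. They also show that the Kolmogorov distance between $G$ and $\Sigma$ is at most $\gamma/4$. Hence $\alpha(G)\le\gamma/2+2\cdot\gamma/4=\gamma$, and the induction is complete.

For large $l$, the total of a leaf of $v_{2\tau}$ is a message sent by $g$ at iteration $l-\tau-1$, plus $\tau+\tau^2$ LLRs. By~\eqref{eq:Gneg}, its error probability has lower limit at least $1/2-\varepsilon/2$. These leaves form at least a fraction $1-\varepsilon$ of the variable nodes, and $(1-\varepsilon)^2/2\ge1/2-\varepsilon$.
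\end{proof}

\begin{lemma}\label{lem:sp}
SP decoding succeeds on $\G$ for every channel in $\W(\kappa)$.
\end{lemma}
\begin{proof}
Call an SP message or decision \emph{reliable} if its error probability tends to zero. SP decoding is bitwise optimal on a tree. So by Lemma~\ref{lem:proc}(d), all decisions in the processors and all messages from relays to ports are reliable.

A check output is reliable if all its inputs are. At a variable node, one reliable input makes the decision and the outputs on all other edges reliable. Thus the main port $c_B$ makes $z$ reliable, and then the main port $c_A$ makes $g$ reliable. Finally, the links carry reliable messages from $g$ to every other node of part (i).
\end{proof}

\section{Uncomputability of the Min-Sum Threshold}
\label{sec:main}

It remains to choose the machine. Our first choice ignores the channel.

\begin{theorem}\label{thm:halt}
There is an algorithm which, given a Turing machine and rationals $\kappa\ge1$, $0<\alpha_0<s_0<1$ and $0<\varepsilon<1/2$, outputs a connected protograph of positive design rate with the following properties.
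\begin{itemize}
\item[(a)] $P_l^{SP}\to0$ on every channel in $\W(\kappa)$.
\item[(b)] If the machine halts on the empty input, then $P_l^{MS}\to0$ on every channel in $\W(\kappa)$.
\item[(c)] Otherwise, $\liminf_lP_l^{MS}\ge1/2-\varepsilon$ on every channel in $\W(\kappa,\alpha_0,s_0)$.
\end{itemize}
In particular, on any fixed MBIOS channel with $0<\E M^4<\infty$, it is undecidable whether MS decoding succeeds on a given protograph.
\end{theorem}
\begin{proof}
Take a counter machine that simulates the Turing machine and never visits $q_H$. If the simulation halts, it visits $q_E$ once and then increments a counter forever. Thus $\Omega=1$ if the Turing machine halts, and $\Omega=0$ otherwise. Take $\chi=0$ and the protograph of Definition~\ref{def:G}. By~\eqref{eq:omega}, $\omega>0$ in the first case and $\omega<0$ in the second. Lemmas~\ref{lem:succ}, \ref{lem:fail} and~\ref{lem:sp} give the three claims.
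\end{proof}

Since $P_l^{MS}\le1/2$ always, the gap between (b) and (c) is the largest possible, up to $\varepsilon$. The next corollary states the resulting limits on performance bounds.

\begin{corollary}\label{cor:bounds}
Let $0<\sigma_0<\sigma_1$ be rational.
\begin{itemize}
\item[(a)] If an algorithm assigns to each protograph a rational $\underline\sigma\le\sigma^*$, then some protograph has $\underline\sigma\le\sigma_0$ and $\sigma^*\ge\sigma_1$.
\item[(b)] If an algorithm assigns to each protograph a value $\overline\sigma\in\mathbb Q\cup\{\infty\}$ with $\overline\sigma\ge\sigma^*$, then some protograph has $\sigma^*\le\sigma_0$ and $\overline\sigma\ge\sigma_1$.
\item[(c)] Fix a BSC with rational $p\in(0,1/2)$. There is no computable function $T$ of the protograph such that, whenever MS decoding succeeds, $P_l^{MS}\le0.1$ for all $l\ge T$.
\end{itemize}
\end{corollary}
\begin{proof}
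For (a) and (b), choose the class so that it contains the BIAWGN channels with $\sigma\in[\sigma_0,\sigma_1]$, with the less noisy ones in $\W(\kappa)$. The protograph of Theorem~\ref{thm:halt} has $\sigma^*\ge\sigma_1$ if the machine halts, and $\sigma^*\le\sigma_0$ otherwise. If (a) failed, the machine would halt exactly when $\underline\sigma>\sigma_0$. If (b) failed, it would halt exactly when $\overline\sigma\ge\sigma_1$. Either test would decide the halting problem.

For (c), take $\varepsilon=0.1$. Each $P_l^{MS}$ is a rational number that can be computed. Given $T$, the machine would run forever exactly when $P_l^{MS}>0.1$ for some $l\ge T$. The non-halting machines could then be enumerated, which is impossible.
\end{proof}

Part (a) applies to the upper bound on the error probability in~\cite{HA}, and part (b) to the lower bound. They apply equally to any refinement of these bounds that is valid for all protographs and yields a computable bound on the threshold. Taking a machine that does not halt also shows that the gap in decibels between the SP and MS thresholds is unbounded over protographs.

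Our second choice of machine lets the processor compare the channel parameter $\theta$ with an uncomputable number. Recall that a real number is \emph{computable} if an algorithm approximates it to any requested precision.

\begin{theorem}\label{thm:real}
There is a connected protograph of positive design rate whose MS thresholds $p^*\in[0.2,0.45]$ and $\sigma^*\in[0.5,10]$ are not computable. For this protograph, it is undecidable whether MS decoding succeeds on the BSC with a given rational $p$, and likewise on the BIAWGN channel with a given rational $\sigma$.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be an enumerable but undecidable set of positive integers. Take a counter machine that enumerates $\mathcal K$ without repetition and emits $4^{-j}$ for each $j\in\mathcal K$. To do so, it loads $2j-1$ into a counter and enters $q_H$. The instruction of $q_H$ is to go to $q_E$ if that counter is zero, and otherwise to decrement it and stay. Then
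\[
\Omega=\sum_{j\in\mathcal K}4^{-j}\le1/3 .
\]
This number is not computable, because approximations to it decide $\mathcal K$.

Take $\chi=1$. Choose a class that contains the BSCs with $p\in[0.2,0.45]$ and the BIAWGN channels with $\sigma\in[0.5,10]$, with the less noisy ones in $\W(\kappa)$. Let $\G$ be the protograph of Definition~\ref{def:G}. By~\eqref{eq:omega}, we always have $\omega_2<0$. Moreover, $\omega_1>0$ if $\theta\ge0.6$, and $\omega_1<0$ if $\theta\le0.1$.

On the BSC, $\theta=1-2p$. On the BIAWGN channel, \eqref{eq:theta} gives
\[
1-\sigma/\sqrt\pi\le\theta\le\sqrt{2/\pi}\,/\sigma .
\]
So in each family $\omega_1>0$ at and below the left end of the stated interval, and $\omega_1<0$ at its right end. By Lemmas~\ref{lem:succ} and~\ref{lem:fail}, MS decoding succeeds below the interval, and succeeds at a point of the interval if and only if $\omega_1>0$ there.

Each $\E H_{ij}^{(l)}$ is the expectation of an explicit piecewise linear function of finitely many independent copies of $L$. On the interval it is therefore a continuous function of the channel parameter, and can be computed to any precision from approximations to that parameter, uniformly in $l$. The same holds for $x^{(l)}$. The numbers $\Omega_t$ can be computed by running the machine.

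Apply Lemma~\ref{lem:mach}(b) to the sequence $x^{(2t+1)}$. It shows that $\mathsf u_\infty$ and $\Psi=\omega_1-\mathsf u_\infty\Omega$ are also continuous and computable functions of the parameter. In particular $\omega_1$ is continuous, and the threshold is its smallest zero in the interval. At any zero of $\omega_1$,
\[
\Omega=-\Psi/\mathsf u_\infty,\qquad\mathsf u_\infty\ge0.99 .
\]
A computable zero would thus make $\Omega$ computable. Hence the thresholds are not computable.

Finally, if success were decidable at rational parameters, bisection of the interval would compute a zero of $\omega_1$, which we have just excluded.
\end{proof}

Low rate is not needed for undecidability itself. Suppose that MS decoding succeeds on a protograph $\mathcal B$ over the given channel. The disjoint union of the protograph of Theorem~\ref{thm:halt} with many copies of $\mathcal B$ has design rate arbitrarily close to that of $\mathcal B$, and is decoded successfully exactly when the machine halts. However, this union is not connected, and the error probability in case (c) is diluted.

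Theorem~\ref{thm:halt} does not extend to the BEC, where the LLR is infinite. There MS and SP decoding coincide, and DE is a polynomial iteration that decreases to its largest fixed point. Success at a rational erasure probability is then a first-order statement about real numbers, and is decidable.

\section{Conclusion}
\label{sec:concl}

We have shown that the DE of unsaturated MS decoding on protograph ensembles can simulate any Turing machine, on every MBIOS channel of positive capacity whose LLR has a finite fourth moment. The outcome of the simulation can move the limiting bit error probability from zero to nearly one half, while SP decoding succeeds regardless. Consequently, the gap between the upper and lower bounds of~\cite{HA} cannot be closed for multi-edge type ensembles by any computable criterion, even to within a fixed number of decibels on the Gaussian channel. The threshold of a single such ensemble can be an uncomputable number.

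Our construction relies on many edge types and on messages of unbounded size. We do not know whether the success of MS decoding is decidable for the standard $(\lambda,\rho)$ ensembles, or for decoders that saturate their messages.

\end{document}
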